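\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof for Boosted Identification of Partially Observed\\
LTI Systems Under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanakeri and Mitra showed that the geometric median of independent
least-squares estimates recovers the Markov parameters of a partially observed
linear time-invariant (LTI) system from $N$ rollouts at the rate
$\sqrt{\log(1/\delta)/N}$, where $\delta$ is the failure probability. The noise
needs only two moments, and the input four. We give a short, self-contained
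proof of their theorem. The normal equations express the least-squares error
through the fluctuation of one empirical correlation matrix, so a single
variance calculation replaces the separate estimates for the Gram matrix, the
process noise, and the measurement noise. The algorithm and the assumptions are
unchanged. The resulting bound is also sharper: its explicit dependence on the
rollout length $T$ falls from $T^{2.5}$ to $T^{0.5}$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A controller designed from data is only as reliable as the error bound on the
identified model. Most finite-sample bounds of this kind assume light-tailed
noise. Kanakeri and Mitra~\cite{KM25} proved that finite variance suffices when
several independent rollouts are available. The \textbf{goal} of this paper is
\emph{to prove their theorem with as little machinery as possible.}

The setting is the linear time-invariant (LTI) system
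\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,
\end{equation}
and the object to be learned is the matrix of its first $T$ Markov parameters,
\begin{equation}\label{eq:G}
G=\begin{bmatrix}D&CB&CAB&\cdots&CA^{T-2}B\end{bmatrix}.
\end{equation}
The algorithm of~\cite{KM25} splits the rollouts into buckets, runs ordinary
least squares (OLS) in each, and returns the geometric median of the results.
Its analysis bounds three random matrices separately: an inverse Gram matrix,
through Weyl's inequality and a variance calculation, and two noise--input
products, through further variance calculations and union bounds over their
blocks. It then converts between matrix norms and invokes a Hilbert-space lemma
of Minsker~\cite{Min15} and Hoeffding's inequality. This raises a question:
\emph{Can one estimate do the work of all three?} We show that it can. Our
contributions are the following.

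$\bullet$ \textbf{One Identity, One Estimate:} We stack the regressor on top of
the rescaled noise and correlate the result with the input. The normal
equations then bound the OLS error by the deviation of this correlation matrix
from its mean; see~\eqref{eq:key}. The proof uses no matrix inverse, eigenvalue
bound, or union bound over blocks. Its only probabilistic tools are elementary
moment facts, Markov's inequality, and a union bound over sets of buckets.

$\bullet$ \textbf{A Sharper Guarantee:} With no additional work, the
measurement-noise and process-noise terms in~\cite{KM25} shrink by factors of
order $T\sqrt p$ and $T^2\sqrt n$, respectively, where $p$ and $n$ are the
output and state dimensions.

\textbf{Related Work.} The closest work is~\cite{KM25}, to which the problem,
the algorithm, and the theorem are due; we know of no other proof of that
theorem. Its three-matrix decomposition follows the Gaussian analysis of Zheng
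and Li~\cite{ZL20}, and a fully observed counterpart appears in~\cite{KM24}.
Boosting the confidence of estimators by a multivariate median was developed by
Minsker~\cite{Min15} and by Hsu and Sabato~\cite{HS16}. Our boosting lemma is a
form of the Banach-space result in~\cite[Lemma~2.1(b) and Theorem~3.1]{Min15}.
We include its short proof and claim no novelty for it.

The per-bucket argument also has antecedents. Correlating with a white input is
a classical way to find an impulse response~\cite{Lju99}, and underlies the
moment method of Bakshi et al.~\cite{BLMY23}. Treating the design and the
response as one augmented matrix is familiar from sketched least
squares~\cite{Sar06,Woo14}. For fully observed systems, Zhou and Tu~\cite{ZT26}
show that splitting off the smallest Gram eigenvalue is lossy, and use a
second-order decomposition under sub-Gaussian noise. For a single heavy-tailed
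trajectory, Yang and Shin~\cite{YS26} keep the usual splitting, but control both
factors by one covariance event.

\textbf{Notation:} We write $[K]=\{1,\dots,K\}$, $u(a)$ for the $a$-th
coordinate of a vector $u$, and $I_d$ for the $d\times d$ identity. The symbol
$\norm{\cdot}$ denotes the Euclidean or spectral norm, and $\norm{\cdot}_F$ the
Frobenius norm. Recall that $\norm{X}\le\norm{X}_F$ and
$\norm{XY}_F\le\norm{X}\norm{Y}_F$. Logarithms are natural.

\section{Problem Formulation}\label{sec:prob}
In~\eqref{eq:sys}, $x_t,w_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$, and
$y_t,v_t\in\mathbb{R}^p$. The matrices $A,B,C,D$ are unknown, and $A$ need not
be stable. All assumptions in this section are those of~\cite{KM25}.

\textbf{Assumption 1.} Each of $\{w_t\}$ and $\{v_t\}$ is a centered i.i.d.\
sequence, the two are independent, and
$\E[w_tw_t^\top]=\sigma_w^2I_n$, $\E[v_tv_t^\top]=\sigma_v^2I_p$.

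\textbf{Assumption 2.} Every rollout begins at $x_0=0$.

\subsection{Data collection}
We observe $N$ i.i.d.\ rollouts $\{(u_t^{(i)},y_t^{(i)}):0\le t\le T-1\}$,
$i\in[N]$, and drop the superscript when discussing a generic one. The inputs
are centered, i.i.d., and independent of the noise, with $\sigma_u>0$ and
\begin{equation}\label{eq:input}
\E[u_tu_t^\top]=\sigma_u^2I_m,\qquad
\E[u_t(a)^4]=\tilde\sigma_u^4\quad\text{for all }a\in[m].
\end{equation}
The coordinates of $u_t$ may be dependent. We denote the kurtosis by
$\kappa=\tilde\sigma_u^4/\sigma_u^4$.

\begin{problem}\textbf{(Robust System Identification):}
Given $\delta\in(0,1)$, estimate $G$ from the rollouts so that, with probability
at least $1-\delta$, the error is of order $\sqrt{\log(1/\delta)/N}$.
\end{problem}

\section{Robust System Identification Algorithm}\label{sec:alg}
Let $N=MK$. The algorithm of Kanakeri and Mitra has three steps.

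\textbf{Step 1: Bucketing.} Split $[N]$ into fixed sets
$\mathcal B_1,\dots,\mathcal B_K$ of size $M$.

\textbf{Step 2: Least squares.} From the rollouts in $\mathcal B_j$, compute the
OLS estimate $\hat G_j$ defined below.

\textbf{Step 3: Boosting.} Return a geometric median $\hat G$, that is, a
minimizer of $\sum_{j\in[K]}\norm{\theta-\hat G_j}_F$ over
$\theta\in\mathbb{R}^{p\times mT}$.

Ties in Steps 2 and 3 are broken by any fixed measurable rule. The estimate
$\hat G_j$ uses only bucket $j$, so $\hat G_1,\dots,\hat G_K$ are independent.

\subsection{Least squares estimators}
Set $u_s=0$ and $w_s=0$ for $s<0$. Let $\hat u_t\in\mathbb{R}^{mT}$ be the column
obtained by stacking $u_t,u_{t-1},\dots,u_{t-T+1}$, and define
$\hat w_t\in\mathbb{R}^{nT}$ in the same way. Unrolling~\eqref{eq:sys} gives, for
$0\le t\le T-1$,
\begin{equation}\label{eq:reg}
y_t=G\hat u_t+e_t,\qquad e_t=F\hat w_t+v_t,\qquad
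F=\begin{bmatrix}0&C&CA&\cdots&CA^{T-2}\end{bmatrix}.
\end{equation}
The total noise $e_t$ is centered and independent of the inputs. The covariance
of $\hat w_t$ is diagonal with entries $\sigma_w^2$ or $0$, so
\begin{equation}\label{eq:sigmae}
\E\norm{e_t}^2\le\sigma_e^2:=p\sigma_v^2+\sigma_w^2\norm{F}_F^2 .
\end{equation}
The estimate $\hat G_j$ minimizes
$\sum_{i\in\mathcal B_j}\sum_{t=0}^{T-1}\norm{y_t^{(i)}-\theta\hat u_t^{(i)}}^2$
over $\theta\in\mathbb{R}^{p\times mT}$. Every minimizer satisfies the normal
equations, which say that the residual is orthogonal to the input at each lag:
\begin{equation}\label{eq:normal}
\sum_{i\in\mathcal B_j}\sum_{t=k}^{T-1}
\bigl(\hat G_j\hat u_t^{(i)}-y_t^{(i)}\bigr)\bigl(u_{t-k}^{(i)}\bigr)^\top=0,
\qquad k=0,\dots,T-1.
\end{equation}

\section{Finite Sample Analysis}\label{sec:analysis}
We prove the main theorem of~\cite{KM25} in the following stronger form.

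\begin{theorem}\label{thm:main}\textbf{(Markov parameters recovery):}
In the setting of Section~\ref{sec:prob}, let $\delta\in(0,1)$,
$K=\lceil32\log(1/\delta)\rceil$, $M\ge72(mT)^2\kappa$, and $N=MK$. With
probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\norm{\hat G-G}\le\norm{\hat G-G}_F
\le34\,\frac{\sigma_e}{\sigma_u}\sqrt{\frac{mTK}{N}}.
\end{equation}
For $\delta\le e^{-1/32}\approx0.969$, this implies
\begin{equation}\label{eq:logform}
\norm{\hat G-G}\le\frac{\sigma_vC_1+\sigma_wC_2}{\sigma_u}
\sqrt{\frac{p\log(1/\delta)}{N}},
\qquad C_1=272\sqrt{mT},\quad C_2=272\norm{F}\sqrt{mT}.
\end{equation}
\end{theorem}

\textbf{Remark 1. (Comparison with previous work):} Theorem~1 of~\cite{KM25}
asserts~\eqref{eq:logform} with
\[
C_1=c_1T^{1.5}\sqrt{pm},\qquad C_2=c_2\norm{F}T^{2.5}\sqrt{nm},
\]
for the same $K$ and for $M\ge c_4(mT)^2\kappa$, where $c_1,c_2,c_4$ are
universal constants. It therefore follows from Theorem~\ref{thm:main} with
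$c_1=c_2=272$ and $c_4=72$. The statement in~\cite{KM25} is printed for all
$\delta\in(0,1)$, but it ignores the rounding of $K$, and no universal constants
make it true as $\delta\to1$ (Appendix~\ref{app:delta}). The
bound~\eqref{eq:main} keeps the rounding and holds for every $\delta$.

\medskip
\textbf{Proof of Theorem~\ref{thm:main}:} Fix a bucket $j$ and a radius $r>0$,
and write $\Delta=\hat G_j-G$. Stack the regressor on the rescaled noise, and
correlate the result with the input at each lag $k$:
\begin{equation}\label{eq:R}
z_t=\begin{bmatrix}\hat u_t\\ e_t/r\end{bmatrix},\qquad
R_k=\frac{1}{M\sigma_u^2}\sum_{i\in\mathcal B_j}\frac{1}{T-k}\sum_{t=k}^{T-1}
z_t^{(i)}\bigl(u_{t-k}^{(i)}\bigr)^\top,\qquad
R=\begin{bmatrix}R_0&\cdots&R_{T-1}\end{bmatrix}.
\end{equation}
We need only the mean and the variance of $R$. The short calculation is in
Appendix~\ref{app:proof}.

\begin{lemma}\label{lem:moments}\textbf{(Moments of the correlation matrix):}
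We have
\[
\E R=\begin{bmatrix}I_{mT}\\0\end{bmatrix},\qquad
\E\norm{R-\E R}_F^2\le\frac{(mT)^2\kappa}{M}+\frac{mT\sigma_e^2}{M\sigma_u^2r^2}.
\]
\end{lemma}

Let $H=\begin{bmatrix}\Delta&-rI_p\end{bmatrix}$. By~\eqref{eq:reg}, the residual
is $\hat G_j\hat u_t-y_t=\Delta\hat u_t-e_t=Hz_t$, so the normal
equations~\eqref{eq:normal} read $HR=0$. On the other hand, $H\,\E R=\Delta$.
Subtracting,
\begin{equation}\label{eq:key}
\Delta=H(\E R-R),\qquad\text{and hence}\qquad
\norm{\Delta}_F\le\bigl(\norm{\Delta}_F+r\bigr)\norm{R-\E R}_F .
\end{equation}
Thus $\norm{\Delta}_F>r$ forces $\norm{R-\E R}_F>1/2$.

Now choose $r=(\sigma_e/\sigma_u)\sqrt{72mT/M}$. (If $\sigma_e=0$, take any $r>0$
and let $r\downarrow0$ at the end.) Each term of the variance bound in
Lemma~\ref{lem:moments} is then at most $1/72$, and Markov's inequality gives
\begin{equation}\label{eq:bucket}
\Prob\bigl(\norm{\hat G_j-G}_F>r\bigr)\le4\,\E\norm{R-\E R}_F^2\le\frac19 .
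\end{equation}
It remains to pass from the buckets to their median.

\begin{lemma}\label{lem:boost}\textbf{(Boosting):}
If $\hat G_1,\dots,\hat G_K$ are independent and each satisfies
$\Prob(\norm{\hat G_j-G}_F>r)\le1/9$, then their geometric median satisfies
$\Prob(\norm{\hat G-G}_F>4r)\le e^{-K/27}$.
\end{lemma}
\begin{proof}
Call $j$ bad if $\norm{\hat G_j-G}_F>r$. Let $L$ be the number of bad indices,
and let $d=\norm{\hat G-G}_F$. By the triangle inequality, the difference
$\norm{\hat G-\hat G_j}_F-\norm{G-\hat G_j}_F$ is always at least $-d$, and is at
least $d-2r$ when $j$ is not bad. These differences have a nonpositive sum,
because $\hat G$ is a minimizer. So $(K-L)(d-2r)\le Ld$. If $L\le K/3$, then
$L\le(K-L)/2$, whence $d-2r\le d/2$, that is, $d\le4r$. Finally, a union bound
over the subsets of $[K]$ with more than $K/3$ elements gives
\[
\Prob(L>K/3)\le2^K\,9^{-K/3}=(1-1/9)^{K/3}\le e^{-K/27}.\qedhere
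\]
\end{proof}

Since $e^{-K/27}\le\delta$, $4\sqrt{72}<34$, and $M=N/K$, we
obtain~\eqref{eq:main}. If $\delta\le e^{-1/32}$, then $K\le64\log(1/\delta)$.
Also $\sigma_e\le\sqrt p\,(\sigma_v+\sigma_w\norm{F})$, because $F$ has $p$ rows.
Substituting both into~\eqref{eq:main} gives~\eqref{eq:logform} and proves
Theorem~\ref{thm:main}.\qed

\medskip
\textbf{Remark 2. (Role of invertibility):} Invertibility of the Gram matrix
$\sum_{i,t}\hat u_t^{(i)}(\hat u_t^{(i)})^\top$ is a by-product of the proof. The
top $mT$ rows of $R$ equal this matrix times a diagonal one. On the event
$\norm{R-\E R}_F\le1/2$ they are within $1/2$ of the identity, so the Gram matrix
is invertible and $\hat G_j$ agrees with the closed-form estimator
in~\cite{KM25}. In particular, it does not matter how singular buckets are
treated.

\textbf{Remark 3. (Source of the smaller factors):} The argument avoids three
losses in~\cite{KM25}. First, each lag in~\eqref{eq:R} is divided by its own
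number $T-k$ of summands. The original proof sums the noise over all times, but
keeps only the last time step in the Gram matrix. Second, the variances of the
blocks are added before Markov's inequality is applied, so no union bound over
blocks is paid for. Third, the error is measured throughout in the Frobenius
norm, which is the norm the median uses.

\section{Conclusion and Future Work}
The guarantee of Kanakeri and Mitra follows from the identity~\eqref{eq:key}, one
variance bound, and the triangle inequality for the median. This route also
improves the dependence of the error on the horizon and the dimensions. It does
not improve the bucket size, which remains of order $(mT)^2\kappa$ because the
fluctuation of $R$ is measured in the Frobenius norm. It would be interesting to
find an equally short argument for buckets of size linear in $mT$.

\appendix
\section{Proof of Lemma~\ref{lem:moments}}\label{app:proof}
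Fix $0\le k\le t\le T-1$. The expectation $\E[u_{t-l}u_{t-k}^\top]$ equals
$\sigma_u^2I_m$ if $l=k$ and vanishes otherwise, and $\E[e_tu_{t-k}^\top]=0$. This
gives the formula for $\E R$. Next, since $e_t$ is independent of the inputs,
\[
\E\norm{z_tu_{t-k}^\top}_F^2
=\E\bigl[\norm{\hat u_t}^2\norm{u_{t-k}}^2\bigr]
+\frac{\E\norm{e_t}^2\,\E\norm{u_{t-k}}^2}{r^2}
\le m^2T\tilde\sigma_u^4+\frac{m\sigma_u^2\sigma_e^2}{r^2}=:\beta .
\]
Here the first expectation is a sum of $m^2T$ terms $\E[u_s(a)^2u_{t-k}(b)^2]$,
each at most $\tilde\sigma_u^4$ by the Cauchy--Schwarz inequality. By convexity
of $\norm{\cdot}_F^2$, the average over $t$ in~\eqref{eq:R} also has second moment
at most $\beta$. Averaging over $M$ i.i.d.\ rollouts divides the variance of each
entry by $M$, so $\E\norm{R_k-\E R_k}_F^2\le\beta/(M\sigma_u^4)$. Summing over the
$T$ lags proves the lemma.\qed

\section{Failure probabilities close to one}\label{app:delta}
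This appendix justifies the comment on rounding in Remark~1 and is not used in
the proof. Take $T=n=m=p=1$, so that $G=D$ and $F=0$, and let the inputs and
noises be independent uniform signs. Fix an odd $M\ge c_4$. For
$\delta>e^{-1/32}$ we have $K=1$, and
\[
\lvert\hat G-G\rvert
=\Bigl\lvert\frac1M\sum_{i=1}^Mv_0^{(i)}u_0^{(i)}\Bigr\rvert\ge\frac1M
\]
always, since a sum of an odd number of signs is a nonzero integer. The bound
printed in~\cite{KM25} equals $c_1\sqrt{\log(1/\delta)/M}$ here. For $\delta$ close
enough to $1$ it is below $1/M$, and so holds with probability zero.

A bound in terms of $\log(1/\delta)$ therefore requires $\delta\le\delta_0$ for
some $\delta_0<1$. Conversely, any such $\delta_0$ will do. For $\delta\le\delta_0$
we have $K\le\bigl(32+1/\log(1/\delta_0)\bigr)\log(1/\delta)$,
so~\eqref{eq:main} yields~\eqref{eq:logform} with $272$ replaced by a constant
depending only on $\delta_0$.

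\end{document}
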